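# Minimum Cut Feature Importance - the Tractable Solution for the Natural Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal Contribution Feature Importance (MCI) scores a feature by the largest gain in predictive power that it brings to any set of other features. It is the smallest score that obeys two simple axioms, but its definition involves exponentially many models. We determine what replaces it when the score must also be computable. We keep the two axioms and add two invariances that MCI has. When predictive power is mutual information, we prove that a smallest tractable score exists and that it is a *minimum cut*: the least mutual information across a partition of the variables that separates the feature from the target. This score can be computed from polynomially many model fits, whereas any score that obeys the axioms and falls below it on a single distribution requires exponentially many. One further property of MCI makes the minimum cut the only tractable score. For accuracy, squared error and all other bounded losses the answer is negative. Unless the features divide into independent groups, every tractable score that obeys the axioms credits each feature with the predictive power of all of them.

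## 1 Introduction

A model that predicts a disease from gene expression is often built to find out which genes matter. Catav et al. [1] called this use of feature importance the *global-natural* scenario, because the object to be explained is a distribution. They observed that the usual scores fail here. Shapley values and ablation penalize a feature for having a copy, and bivariate association misses features that act only together. They proposed two axioms and proved that the smallest score obeying them is MCI.

The obstacle to using MCI is that it ranges over all subsets of the features. The remedies in [1] include assuming a form of submodularity and sampling subsets. Later work obtained a fast score by changing the axioms [2]. Sampling can underestimate MCI, and a score that underestimates MCI violates one of the two axioms. This leaves a basic question open: which scores keep the properties of MCI on all distributions and can also be computed?

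We answer this question for the scores that share four properties of MCI, which we call *admissible*. Our contributions are as follows.

1. For mutual information, we prove that there is a smallest tractable admissible score, the *Minimum Cut Feature Importance*. The lower bound is unconditional and has an NP-hardness counterpart.
2. We show that, under a fifth property of MCI, all admissible scores lie between MCI and the minimum cut. Exactly one of them is tractable.
3. We compute the minimum cut from polynomially many inexact model fits. In the same setting, we prove that MCI cannot be approximated.
4. We prove that for bounded losses no tractable admissible score is informative on dependent features, in a sense made precise in Section 4.4.

## 2 Computation Scenarios

The cost of a score depends on how the distribution is accessed. We consider two forms of access.

**Fitted models (the analyst scenario):** The analyst chooses a response and a set of predictors, trains a model, and records its log-loss. We call this a *fit*. Any variable may be the response, so one gene can be predicted from other genes. Our lower bounds allow every fit to be perfect and place no limit on the computation between fits.

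**Known distribution (the modeler scenario):** The modeler has a short and complete description of the distribution, can sample from it, and can evaluate any fit in polynomial time. The cost is now running time, and our lower bounds take the form of NP-hardness.

In both scenarios the learning of a single model is taken as given. What remains is the cost of turning models into importance scores.

## 3 Definitions and Notations

A *system* $P$ is a joint distribution of finitely valued features $(X_j)_{j\in F}$ and a finitely valued target $Y$. We write $n=|F|$, $X_y=Y$, $V=F\cup\{y\}$ and $X_S=(X_j)_{j\in S}$. Entropy $H$ and mutual information $I$ are measured in bits. A *score* $\phi$ assigns a number $\phi_P(f)\ge0$ to every feature $f$ of every system.

Unless stated otherwise, the evaluation function is $\nu(S)=I(X_S;Y)$, the reduction in optimal log-loss. The gain of $f$ in a *context* $S\subseteq F\setminus\{f\}$ is

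$$\Delta(f,S)=\nu(S\cup\{f\})-\nu(S)=I(X_f;Y\mid X_S).$$

Bivariate association uses the empty context, ablation uses the full one, and the Shapley value averages over contexts [3, 4]. The score of [1] is

$$\mathrm{MCI}_P(f)=\max_{S\subseteq F\setminus\{f\}}\Delta(f,S).$$

**Definition 1.** A *fit* returns $H(X_j\mid X_S)$ for a chosen $j\in V$ and $S\subseteq V$. A score is *tractable* if a randomized algorithm estimates $\phi_P(f)$ to within $\varepsilon$, with probability at least $2/3$, from $\mathrm{poly}(n,b,1/\varepsilon)$ fits. The algorithm is given $F$, $f$, $\varepsilon$ and a bound $b\ge1$ on the number of bits in each variable.

Earlier complexity results on feature importance concern given formulas, such as SHAP and other power indices [5, 6]. Our lower bound covers every score that obeys a list of axioms. It is similar in spirit to theorems that turn any gap of a relaxation into a hardness result [7, 8].

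Cuts of mutual information have been used for clustering [9], and they are central to secret key agreement [10, 11]. Lemma 4 below says that separately compressed features can form a context whose gain approaches the minimum cut. It is essentially the case of two communicating parties in the theorem of Csiszár and Narayan [10], and is an analogue of Tutte's linking theorem [12]. We claim no novelty for it and include a short proof. Our hard systems combine Shamir's secret sharing [13], the encoding of zero sums by polynomial evaluation [14], and the hidden-set argument for matroid oracles [15]. To our knowledge, the characterization of tractable importance scores is new.

## 4 Minimum Cut Feature Importance

### 4.1 The Axioms

The axioms refer to three operations on a system.

**Definition 2.**

- *Eliminating* features deletes them from the system.
- *Splitting* a feature $j$ replaces it by features $U_1,\dots,U_M$, called pieces, that are generated from $X_j$ and fresh randomness. The pieces together must determine $X_j$, and every subset of them must either determine $X_j$ or be independent of it.
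- *Replicating* $P$ gives the system $P^N$. Each of its variables $X_j^N$, including the target, lists the values of $X_j$ in $N$ independent draws from $P$.

**Definition 3.** A score is *admissible* if it has the following properties.

1. **Marginal contribution:** $\phi_P(f)\ge\nu(F)-\nu(F\setminus\{f\})$.
2. **Elimination:** eliminating other features does not increase the score of $f$.
3. **Splitting:** splitting another feature does not change the score of $f$.
4. **Replication:** $\phi_{P^N}(f)=N\phi_P(f)$.

The first two axioms are those of [1]. Splitting covers the two examples that motivate MCI. Duplicating a feature is a splitting, and so is replacing a bit by two random bits whose XOR it is. After a splitting, every context contains either all of $X_j$ or nothing about it, exactly as before. Replication multiplies every entropy by $N$, so the fourth axiom corresponds to the scaling property proved in [1]. MCI is admissible, and it is the smallest admissible score (Lemmas 1 and 2).

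Some invariance is needed for a smallest *tractable* score to exist. For each $n_0$, consider the score that equals MCI on systems with at most $n_0$ features and $\nu(F)$ on the others. It is tractable and obeys Axioms 1 and 2. Under those two axioms alone, a smallest tractable score would therefore be MCI itself, which Corollary 5 rules out.

A *cut* for $f$ is a partition $(A,B)$ of $V$ with $f\in A$ and $y\in B$. The *Minimum Cut Feature Importance* is

$$\mathrm{Cut}_P(f)=\min_{(A,B)} I(X_A;X_B).$$

**Theorem 1.** *Cut is admissible and tractable, and every tractable admissible score is at least Cut on every feature of every system.*

*More precisely, let $\phi$ be admissible and suppose that $\phi_P(f)<\mathrm{Cut}_P(f)$ for one system $P$ and one feature $f$. Then:*

*(a) for infinitely many $n$, estimating $\phi$ to within one bit requires $2^{\Omega(n)}$ fits on systems with $n$ features and $b=O(n)$;*

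*(b) if $P$ has rational probabilities, estimating $\phi$ to within one bit is NP-hard on a family of explicitly described systems whose fits are computable in polynomial time.*

The implied constants depend on $\phi$ and $P$. The third axiom of [1], minimalism, selects the smallest score. Theorem 1 says that minimalism selects Cut when it is applied to tractable admissible scores.

Minimalism can also be replaced by another property of MCI.

5. **Absorption:** if $f$ is the only feature, its score is $\nu(\{f\})$. Removing a feature $j\ne f$ and appending its value either to $X_f$ or to $Y$ does not decrease the score of $f$.

**Theorem 2.** *MCI and Cut satisfy Axioms 1–5, and every score that satisfies them obeys $\mathrm{MCI}\le\phi\le\mathrm{Cut}$. Among these scores, Cut is the only tractable one.*

Both theorems are proved in Appendix A. The argument has two steps. First, we compress each of the other features over many draws, so that $f$ gains almost the minimum cut in the context of the compressed features. Second, we split each of those features so that one hidden set of pieces may reveal its compressed version. An efficient algorithm cannot tell whether such a set exists, so it must score $f$ as though it did.

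### 4.2 Properties of the Minimum Cut Function

**Theorem 3.** *Cut has the following properties.*

- **Bounds:** $\nu(\{f\})\le\mathrm{MCI}(f)\le\mathrm{Cut}(f)\le\min\{\nu(F),H(X_f)\}$.
- **Super-efficiency:** $\nu(S)\le\sum_{f\in S}\mathrm{Cut}(f)$ *for all* $S\subseteq F$.
- **Duplication invariance:** *adding a copy of a feature changes no score, and the copy receives the score of the original.*
- **Zero scores:** $\mathrm{Cut}(f)=0$ *exactly when $f$ belongs to a group of features that is independent of all the remaining variables taken together.*
- **Agreement:** $\mathrm{Cut}(f)=\mathrm{MCI}(f)$ *if $X_f$ is independent of $X_{F\setminus\{f\}}$, or is independent of it given $Y$.*
- **Bottleneck:** $\mathrm{Cut}(f)\ge\min\{I(X_f;X_j),\mathrm{Cut}(j)\}$ *for every other feature $j$.*

The last property is a real cost of tractability. Importance passes undiminished along a chain of strongly dependent features, so Cut can be a coarse score on such data. By Theorem 1, no tractable admissible score can assign these features smaller values.

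### 4.3 Computation and Approximation

The value of a cut is a submodular function of its feature side. Cut can therefore be computed exactly from $\mathrm{poly}(n)$ exact fits [16]. Appendix B gives a simple algorithm that also tolerates inexact fits. It repeatedly orders the other features and predicts each one twice, once from $f$ and its predecessors and once from the target and its successors.

**Theorem 4.** *Suppose that every fit has error at most $\delta$. A deterministic algorithm estimates $\mathrm{Cut}_P(f)$ to within $\varepsilon+2n\delta$, using $O(n+n^3b^2/\varepsilon^2)$ fits and polynomially many arithmetic operations.*

For MCI, essentially exhaustive search is necessary. Following [1], call $f$ a *dummy* if $\Delta(f,S)=0$ for all $S$.

**Corollary 5.** *Even for a binary target, distinguishing $\mathrm{MCI}(f)=0$ from $\mathrm{MCI}(f)=1$ is NP-hard and requires $\Omega(2^n/\sqrt n)$ fits for odd $n$. No tractable score satisfies Axioms 1 and 2 and gives zero to every dummy.*

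### 4.4 Other Losses

Now let each system come with a bounded loss, and let $\nu(S)$ be the reduction in Bayes risk from observing $X_S$. This includes classification error, and squared error with predictions in a bounded interval. The loss of $P^N$ is the sum of the losses of the $N$ draws. Elimination and splitting leave the loss unchanged. A query for a value of $\nu$ also counts as a fit.

MCI is again admissible. So is the uninformative score that gives $\nu(F)$ to every feature. Call the features *connected* if they cannot be divided into two nonempty groups that are independent of each other.

**Theorem 6.** *For bounded losses, every tractable admissible score satisfies $\phi_P(f)\ge\nu(F)$ for every feature of every system with connected features. An admissible score that violates this inequality once is subject to conclusions (a) and (b) of Theorem 1.*

In particular, a tractable admissible score that never exceeds $\nu(F)$ gives all connected features the same value, however weak their dependence. Mutual information behaves differently because it evaluates a joint prediction of the $N$ targets. The proof is in Appendix C.

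## 5 Examples

Table 1 gives the score of feature 1 in five small systems, calculated from the definitions. All bits are uniform, and they are independent unless a relation is stated.

| System | Bivariate | Ablation | Shapley | MCI | Cut |
|---|---|---|---|---|---|
| $Y=X_2$ | 0 | 0 | 0 | 0 | 0 |
| $Y=X_1\oplus X_2$ | 0 | 1 | 1/2 | 1 | 1 |
| $Y=X_1\oplus X_2$ and $X_3=X_1$ | 0 | 0 | 1/6 | 1 | 1 |
| Chain $X_1\to X_2\to Y$, flip probability 0.1 | 0.32 | 0 | 0.16 | 0.32 | 0.53 |
| $X_2=(X_1,Y)$ | 0 | 0 | 0 | 0 | 1 |

*Table 1: Importance of feature 1, in bits.*

The first three rows show that Cut treats noise, synergy and duplication as MCI does. The fourth shows the bottleneck effect. In the fifth, the context $X_2$ hides the gain of $X_1$ by revealing $Y$ outright, whereas the compressed context $X_1\oplus Y$ exposes it. This system is the seed of Corollary 5.

## 6 Conclusion

Requiring efficient computation changes the solution of the axioms from a maximum over contexts to a minimum over cuts. For mutual information this gives a score with a polynomial algorithm, and every smaller admissible score is exponentially hard. For bounded losses, the axioms leave no informative tractable score on connected features.

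These are worst-case statements. The hard systems have features with many bits, and we have not evaluated Cut on real data. Smaller tractable scores may exist on classes that are not closed under splitting and replication, such as systems of binary features.

## A Proofs

Throughout, $f$ is the feature being scored and $W=F\setminus\{f\}$. For a vector $R$ indexed by $W$, we write $R(D)=\sum_{j\in D}R_j$.

### A.I Admissibility

**Lemma 1** ([1]). *For any evaluation function, Axioms 1 and 2 imply $\phi\ge\mathrm{MCI}$.*

*Proof.* Eliminate the features outside $S\cup\{f\}$ and apply Axiom 1. This gives $\phi(f)\ge\Delta(f,S)$. ∎

**Lemma 2.** *MCI and Cut are admissible, and $\mathrm{MCI}\le\mathrm{Cut}$.*

*Proof.* For any context $S$ and cut $(A,B)$, data processing and the chain rule give

$$I(X_A;X_B)\ge I(X_f,X_{S\cap A};\,Y,X_{S\cap B})\ge I(X_f;Y\mid X_S).$$

Thus $\mathrm{MCI}\le\mathrm{Cut}$, and both scores satisfy Axiom 1. Elimination removes contexts and cannot increase the information across a cut, which gives Axiom 2. Replication multiplies all entropies by $N$, which gives Axiom 4.

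For Axiom 3, split $j$ into $U=(U_1,\dots,U_M)$. Given $X_j$, the pieces are independent of the other original variables. A subset $U_T$ that determines $X_j$ therefore has the same effect in a context as $X_j$. Any other subset is independent of $X_V$ and has no effect. Both cases occur, so MCI is unchanged.

A cut of the split system has value

$$\kappa=I(X_A,U_T;\,X_B,U_{T'}),$$

where $(A,B)$ partitions $V\setminus\{j\}$ and $(T,T')$ partitions the pieces. Putting all pieces on one side recovers every original cut value. It remains to show that $\kappa$ is always at least some original cut value.

If $U_T$ or $U_{T'}$ determines $X_j$, this follows from data processing. Otherwise each of them is independent of $X_V$. Since $U$ determines $X_j$,

$$H(X_A,X_B,U)=H(X_V)+H(U\mid X_j)\le H(X_V)+H(U_T)+H(U_{T'})-H(X_j).$$

It follows that

$$\kappa\ge H(X_A)+H(X_j)+H(X_B)-H(X_V)\ge I(X_A,X_j;X_B).\qquad\blacksquare$$

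### A.II Compressed Contexts Reach the Cut

We start with a standard random binning estimate (compare [17]).

**Lemma 3.** *Let $(\xi_j)_{j\in W}$ and $C$ be finitely valued random variables with probability mass function $p$. Let the $g_j$ be independent uniformly random maps from the values of $\xi_j$ to $\{1,\dots,K_j\}$. Put $Z_j=g_j(\xi_j)$ and $K_D=\prod_{j\in D}K_j$. Then, with the entropy computed for fixed maps,*

$$\mathbb E_g\,H(Z_W\mid C)\ \ge\ \log K_W-\mathbb E\log\sum_{D\subseteq W}K_D\,p(\xi_D\mid C).$$

*The term for $D=\emptyset$ equals 1.*

*Proof.* For a fixed outcome $(x,c)$, let

$$q_g(x,c)=\sum_{x'}p(x'\mid c)\,\mathbf 1[g_j(x_j')=g_j(x_j)\text{ for all }j].$$

Then $H(Z_W\mid C)=-\mathbb E\log q_g(\xi,C)$. Group the $x'$ by the set $D$ of coordinates on which they agree with $x$. This gives

$$\mathbb E_g\,q_g(x,c)\le\sum_{D\subseteq W} p(x_D\mid c)/K_{W\setminus D}.$$

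Apply Jensen's inequality to $-\log$ and average over $(x,c)$. ∎

We also use Edmonds' polymatroid intersection theorem [18]. If $\rho_1,\rho_2$ are monotone submodular functions on the subsets of $W$ that vanish on $\emptyset$, then

$$\max\{R(W):R\ge0,\ R(D)\le\min(\rho_1(D),\rho_2(D))\ \forall D\}=\min_{D\subseteq W}\big[\rho_1(D)+\rho_2(W\setminus D)\big].$$

**Lemma 4.** *Fix $P$ and $f$. For every $N$ there are maps $g_j$, $j\in W$, such that the variables $Z_j=g_j(X_j^N)$ satisfy*

$$I(X_f^N;Y^N\mid Z_W)\ge N\,\mathrm{Cut}_P(f)-O(\sqrt N).$$

*Proof.* Apply Edmonds' theorem to $\rho_1(D)=H(X_D\mid X_f)$ and $\rho_2(D)=H(X_D\mid Y)$, and let $R$ attain the maximum. Expanding into joint entropies shows that

$$I(X_f,X_D;\,Y,X_{W\setminus D})=I(X_f;Y)+\rho_1(D)+\rho_2(W\setminus D)-H(X_W\mid X_f,Y).$$

Minimizing over $D$ gives

$$\mathrm{Cut}_P(f)=I(X_f;Y)+R(W)-H(X_W\mid X_f,Y).\tag{1}$$

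Use Lemma 3 with $\xi_j=X_j^N$ and $K_j=\lceil2^{NR_j}\rceil$, taking $C=X_f^N$ and then $C=Y^N$. In both cases the constraints on $R$ imply that $\log(K_D\,p(\xi_D\mid C))$ has mean at most $|W|$. It is a constant plus a sum of $N$ independent bounded terms, so its standard deviation is $O(\sqrt N)$. The number of sets $D$ is fixed. Hence, for both choices of $C$,

$$\mathbb E_g\,H(Z_W\mid C)\ge\log K_W-O(\sqrt N).$$

Now use the identity

$$I(X_f^N;Y^N\mid Z_W)=N\,I(X_f;Y)+H(Z_W\mid X_f^N)+H(Z_W\mid Y^N)-H(Z_W)-H(Z_W\mid X_f^N,Y^N).$$

The last two entropies are at most $\log K_W$ and $N\,H(X_W\mid X_f,Y)$, respectively. Since $\log K_W\ge NR(W)$, equation (1) gives the claimed bound on average over the maps. Some choice of maps therefore attains it. ∎

### A.III Hiding a Compressed Context

Fix a system $Q$ with $W\neq\emptyset$, and variables $Z_j=g_j(X_j)$ for $j\in W$. Take $r$ large enough to regard the values of all $X_j$ and $Z_j$ as elements of the field $\mathrm{GF}(2^r)$. Let $\alpha_1,\dots,\alpha_M$ be distinct field elements and let $1\le k<M$.

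For every $j\in W$, draw two polynomials $u_j(t)$ and $v_j(t)$ of degree at most $k$ as follows:

- the coefficient of $t^k$ in $u_j$ is $X_j$;
- the coefficient of $t^{k-1}$ in $v_j$ is $Z_j$;
- all other coefficients are fresh independent uniform field elements.

Let $Q_{\alpha,k}$ be the system in which each $j\in W$ is replaced by the $M$ features

$$U_{j,i}=\big(u_j(\alpha_i),\,v_j(\alpha_i)\big),\qquad i=1,\dots,M.$$

Call a set $T\subseteq\{1,\dots,M\}$ *critical* if $|T|=k$ and $\sum_{i\in T}\alpha_i=0$. Below, *noise* means independent uniform field elements that are independent of $X_V$.

**Lemma 5.** *Up to a bijection of its values, the tuple $U_{j,T}=(U_{j,i})_{i\in T}$ consists of:*

1. *$X_j$ and $2k$ elements of noise, if $|T|>k$;*
2. *$Z_j$ and $2k-1$ elements of noise, if $T$ is critical;*
3. *$2|T|$ elements of noise, in all other cases.*

*The noise is independent for different $j$.*

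*Proof.* More than $k$ evaluations determine both polynomials, which gives the first case. If $|T|\le k$, the $k$ lowest coefficients of $u_j$ make its values on $T$ noise. If $|T|<k$, the $k-1$ lowest coefficients of $v_j$ do the same for $v_j$.

Suppose that $|T|=k$, and let $\beta$ be the coefficient of $t^k$ in $v_j$. The values of $v_j$ on $T$ are in bijection with the $k$ coefficients of

$$v_j(t)-\beta\prod_{i\in T}(t-\alpha_i).$$

The coefficient of $t^{k-1}$ is $Z_j+\beta\sum_{i\in T}\alpha_i$. It equals $Z_j$ if $T$ is critical and is noise otherwise. The $k-1$ lower coefficients are uniform and independent given $(X_V,\beta)$. Finally, different polynomials use independent randomness. ∎

Let $G$ be the gain in the evaluation function of $Q$ from adding $X_f$ to the variables $Z_W$. Lemma 5 has three consequences, valid for mutual information and for Bayes risk.

- **(No)** If there is no critical set, then $Q_{\alpha,k}$ is obtained from $Q$ by splitting the features in $W$ one at a time.
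- **(Yes)** If $T$ is critical, the context $\{U_{j,i}:j\in W,\ i\in T\}$ amounts to $Z_W$ and noise. Hence $\mathrm{MCI}_{Q_{\alpha,k}}(f)\ge G$.
- **(Fits)** Consider a set of variables that contains the pieces $T_j$ of each $j\in W$. Its entropy is the entropy of a subtuple of $(X_V,Z_W)$ plus an integer multiple of $r$. The subtuple and the integer are given by Lemma 5, and they depend on $\alpha$ only through which $T_j$ are critical. The same is true of the dependence of $\nu$ on $\alpha$.

**Lemma 6.** *Fix $Q$ and the maps $g_j$, and consider the problem of deciding whether $Q_{\alpha,k}$ has a critical set.*

*(a) For large $k$ and $M=r=2k$, success probability $2/3$ requires at least $\binom{2k}{k}/(6|W|)$ fits.*

*(b) Given the field, $\alpha$ and $k$, the problem is NP-hard. If $Q$ has rational probabilities, the fits of $Q_{\alpha,k}$ are computable to any given precision in polynomial time.*

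*Proof.* (a) Let $k\ge3$ and let $\alpha^0$ be a basis of the field over $\mathrm{GF}(2)$. It has no critical set. For each $k$-set $T$, form $\alpha^T$ by replacing one basis element indexed by $T$ with the sum of the other $k-1$. The elements remain distinct, and $T$ is the only critical set.

A fit is a difference of two joint entropies. By (Fits), its answers for $\alpha^0$ and $\alpha^T$ differ for at most $2|W|$ sets $T$. The same bound holds for a query to $\nu$.

Fix the random choices of an algorithm that makes $q$ queries. Its runs on $\alpha^0$ and $\alpha^T$ are identical for all but at most $2|W|q$ sets $T$. For uniformly random $T$, the two outputs therefore differ with probability at most $2|W|q/\binom{2k}{k}$. Correctness requires this probability to be at least $1/3$.

(b) We reduce from Exact Cover by 3-Sets, which is NP-complete [19]. Given distinct triples in a universe of size $3h$, it asks whether $h$ of them cover the universe. We may assume that $h\ge2$ is even, by adding three new points and their triple if necessary. We may also assume that there are more than $h$ triples.

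Take $r\ge3h$, large enough for $Q$, and identify the field with $\mathrm{GF}(2)^r$. The field can be constructed in deterministic polynomial time [20]. Let $\alpha$ list the indicator vectors of the triples and of the whole universe, and put $k=h+1$.

A sum of $h+1$ triples has odd weight, so a critical set must contain the universe. Its other $h$ members sum to the universe, so they cover it. Conversely, a cover by $h$ triples is a partition, and together with the universe it is critical.

The claim about computing fits follows from (Fits), because $Q$ is fixed. ∎

### A.IV Existence and Uniqueness of the Tractable Score

*Proof of Theorem 1.* Cut is admissible by Lemma 2. It is tractable by Theorem 4, which is proved independently in Appendix B.

Suppose that $\phi$ is admissible and $\phi_P(f)<\mathrm{Cut}_P(f)$. Axiom 1 then forces $W\ne\emptyset$. By Lemma 4, we can fix $N$ and maps $g_j$ such that

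$$G=I(X_f^N;Y^N\mid Z_W)\ge N\phi_P(f)+3.$$

Apply the construction of Section A.III to $Q=P^N$. If there is no critical set, then (No), Splitting and Replication give

$$\phi_{Q_{\alpha,k}}(f)=N\phi_P(f).$$

If there is one, then (Yes) and Lemma 1 give

$$\phi_{Q_{\alpha,k}}(f)\ge N\phi_P(f)+3.$$

An estimate to within one bit distinguishes the two cases by comparison with a fixed rational threshold. In Lemma 6(a) we have $n=1+2k|W|$ and, for large $k$, $b=4k$. This proves (a), and Lemma 6(b) proves (b). In particular, $\phi$ is not tractable. ∎

*Proof of Theorem 2.* Both MCI and Cut equal $\nu(\{f\})$ when $f$ is the only feature. Whether or not $j\in S$, the gain $I(X_f;Y\mid X_S)$ is at most each of

$$I(X_f,X_j;Y\mid X_{S\setminus\{j\}})\qquad\text{and}\qquad I(X_f;Y,X_j\mid X_{S\setminus\{j\}}).$$

Thus MCI satisfies Absorption. Absorbing $j$ restricts the cuts to those with $j$ on a prescribed side, so Cut satisfies it too.

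Let $\phi$ satisfy Axioms 1–5 and fix a cut $(A,B)$. Absorb the other features in $A$ into $f$, and the features in $B$ into the target. One feature remains, and its score is $I(X_A;X_B)$. Hence $\phi\le\mathrm{Cut}$. Lemma 1 gives $\phi\ge\mathrm{MCI}$. If $\phi$ is tractable, Theorem 1 gives $\phi\ge\mathrm{Cut}$. ∎

*Proof of Corollary 5.* Let $X_f$ and $Y$ be independent uniform bits. Let the only other feature be $X_j=(X_f,Y)$, and put $Z_j=X_f\oplus Y$. Then $\mathrm{MCI}(f)=0$ and $G=1$.

By (No) and Lemma 2, $f$ is a dummy in $Q_{\alpha,k}$ when there is no critical set. By (Yes), its MCI is 1 otherwise. Now apply Lemma 6, with $n=2k+1$ in part (a). By Lemma 1, any score that satisfies Axioms 1 and 2 and vanishes on dummies also separates the two cases by at least 1. ∎

### A.V Properties of the Minimum Cut Function

*Proof of Theorem 3.*

**Bounds:** The lower bounds follow from the empty context and Lemma 2. The upper bounds come from the cuts with $A=F$ and $A=\{f\}$.

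**Super-efficiency:** Add the features of $S$ one at a time. The increment of $\nu$ due to $f$ is at most $\mathrm{MCI}(f)\le\mathrm{Cut}(f)$.

**Duplication invariance:** Adding a variable cannot decrease the value of a cut. Placing the copy beside its original leaves the value unchanged. The copy and the original are interchangeable, so they receive equal scores.

**Zero scores:** A cut has value zero exactly when its two sides are independent.

**Agreement:** The cut with $A=\{f\}$ has value

$$I(X_f;X_W)+\Delta(f,W)=\Delta(f,\emptyset)+I(X_f;X_W\mid Y).$$

Under either hypothesis this equals a single gain, so $\mathrm{Cut}(f)\le\mathrm{MCI}(f)$.

**Bottleneck:** Take an optimal cut for $f$. If $j\in A$, it is also a cut for $j$. If $j\in B$, its value is at least $I(X_f;X_j)$. ∎

## B Computing the Minimum Cut

We use projected subgradient descent on the Lovász extension, as in [21], and account for the errors of the fits.

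*Proof of Theorem 4.* For $D\subseteq W$, put $c(D)=I(X_f,X_D;\,Y,X_{W\setminus D})$. For $j\in W\setminus D$,

$$c(D\cup\{j\})-c(D)=H(X_j\mid X_f,X_D)-H(X_j\mid Y,X_{W\setminus(D\cup\{j\})}).$$

This increment does not increase as $D$ grows. For an ordering $\sigma$ of $W$, let $s^\sigma_j$ be the increment when $D$ is the set of predecessors of $j$. Summing increments gives

$$c(\emptyset)+s^\sigma(D)\le c(D)\quad\text{for all }D,\quad\text{with equality when }D\text{ is a prefix of }\sigma.\tag{2}$$

Each $s_j^\sigma$ costs two fits, and so does $c(\emptyset)=H(X_f)-H(X_f\mid Y,X_W)$. Clip every fit to $[0,b]$. The resulting estimates, marked with hats, have error at most $2\delta$ and absolute value at most $b$.

Let $L=\lceil(nb/\varepsilon)^2\rceil$, $\eta=1/(b\sqrt L)$ and $x^1=0\in[0,1]^W$. For $t=1,\dots,L$, do the following.

1. Let $\sigma_t$ order the coordinates of $x^t$ from largest to smallest.
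2. Compute the estimate $\hat s^t$ of $s^{\sigma_t}$.
3. Let $x^{t+1}$ be the projection of $x^t-\eta\hat s^t$ onto $[0,1]^W$.

With $\bar s=\frac1L\sum_t\hat s^t$, output

$$\hat c(\emptyset)+\sum_{j\in W}\min\{0,\bar s_j\}=\hat c(\emptyset)+\min_{x\in[0,1]^W}\langle\bar s,x\rangle.$$

This uses $2+2(n-1)L$ fits. Taking $x$ to be the indicator vector of a minimizer of $c$ and using (2), we see that the output is at most $\mathrm{Cut}(f)+2n\delta$.

For the other direction, $x^t$ is a convex combination of indicator vectors of prefixes of $\sigma_t$, including the empty prefix. By (2),

$$\hat c(\emptyset)+\langle\hat s^t,x^t\rangle\ge\mathrm{Cut}(f)-2n\delta.\tag{3}$$

Projection does not increase the distance to any $x\in[0,1]^W$, so

$$\|x^{t+1}-x\|^2\le\|x^t-x\|^2-2\eta\langle\hat s^t,x^t-x\rangle+\eta^2nb^2.$$

Summing over $t$ gives

$$\frac1L\sum_t\langle\hat s^t,x^t\rangle-\langle\bar s,x\rangle\le\frac{n}{2\eta L}+\frac{\eta nb^2}{2}=\frac{nb}{\sqrt L}\le\varepsilon.$$

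Together with (3), this shows that the output is at least $\mathrm{Cut}(f)-2n\delta-\varepsilon$. ∎

## C Bounded Losses

We construct a context that reveals almost nothing about any single target, but determines all the features once $f$ is added. Schieler and Cuff [22] found a related effect: a very short key suffices to maximize the per-symbol loss of an eavesdropper. The decoding step below is the random binning proof of the Slepian–Wolf theorem [23].

*Proof of Theorem 6.* If $W=\emptyset$, the claim is Axiom 1. Assume that $W\neq\emptyset$.

**Choice of rates.** For an ordering of $W$, let $a_j$ be the entropy of $X_j$ given $X_f$ and the predecessors of $j$. By the chain rule, every $D\subseteq W$ satisfies

$$H(X_D\mid X_{F\setminus D})\le a(D)\le H(X_D).$$

The left inequality is an equality when $D$ comes last. For nonempty $D$ the two ends differ, because the features are connected. Average $a$ over all orderings and add a sufficiently small positive constant to each coordinate. The resulting vector $R$ satisfies

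$$H(X_D\mid X_{F\setminus D})<R(D)<H(X_D)\qquad(\emptyset\ne D\subseteq W).\tag{4}$$

Let $Z_j=g_j(X_j^N)$, with random maps as in Lemma 3 and $K_j=\lceil2^{NR_j}\rceil$.

**The context alone is uninformative.** Let $Y_i$ be the target in draw $i$, and apply Lemma 3 with $C=Y_i$. By (4) and Hoeffding's inequality, each term $K_D\,p(X_D^N\mid Y_i)$ with $D\neq\emptyset$ is $2^{-\Omega(N)}$, except with probability $2^{-\Omega(N)}$. The logarithm in Lemma 3 is always $O(N)$. Consequently, uniformly in $i$,

$$\mathbb E_g\,I(Y_i;Z_W)\le\log K_W-\mathbb E_g\,H(Z_W\mid Y_i)=o(1).$$

**The context and $f$ determine all features.** Given $X_f^N$ and $Z_W$, output a most probable value of $X_W^N$ that is consistent with them. An error requires a competing value with the same bins and at least the probability of the true value.

At most $1/p(X_D^N\mid X_{F\setminus D}^N)$ values of this probability differ from the truth on exactly the features in $D$. Each of them has the same bins with probability $1/K_D$. The average error probability is therefore at most

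$$\mathbb E\min\Big\{1,\sum_{\emptyset\ne D\subseteq W}\frac1{K_D\,p(X_D^N\mid X_{F\setminus D}^N)}\Big\}.$$

This is $o(1)$ by (4) and the law of large numbers.

**The gain.** Fix maps for which both the decoding error and $\frac1N\sum_i I(Y_i;Z_W)$ are $o(1)$. Let $\mathcal R(S)$ be the Bayes risk in $P$ given $X_S$.

The loss is bounded, so Pinsker's inequality shows that the Bayes risk for $Y_i$ given $Z_W$ is at least $\mathcal R(\emptyset)-O\big(\sqrt{I(Y_i;Z_W)}\big)$. By concavity of the square root, the total risk given $Z_W$ is at least $N\mathcal R(\emptyset)-o(N)$. Given $Z_W$ and $X_f^N$, decoding and then predicting achieves risk at most $N\mathcal R(F)+o(N)$. The gain from adding $X_f^N$ to $Z_W$ is thus

$$G\ge N\nu(F)-o(N).$$

If $\phi_P(f)<\nu(F)$, fix $N$ so large that $G\ge N\phi_P(f)+3$. The remainder of the proof of Theorem 1 uses only Lemma 1, the axioms and Section A.III, all of which apply to Bayes risk. It yields (a) and (b), so $\phi$ is not tractable. ∎
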